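\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Consistency of Nested Reduced-Rank Regression\\ via Explicit Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Liu, Ma and Chen that nested reduced-rank regression (NRRR) has a local minimizer whose four factors are $\sqrt n$-consistent. The least squares inequality and one second moment give the rate for the coefficient matrix. An explicit formula for factoring a low-rank matrix, used three times, passes this rate to the factors. No central limit theorem, expansion of the objective in the factors, or Hessian bound is needed. The conclusion is stronger than the original one, since the minimizer is global and has orthonormal loadings. We also determine what the premise of known ranks must require of the two global ranks for the theorem to hold.
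\end{abstract}

\noindent{\it Keywords:} Global minimizer; Least squares; Low-rank factorization.

\section{Introduction}

When several curves are regressed on several others, basis expansion leads to a multivariate linear model with a large coefficient matrix made of blocks. \citet{liu2020} introduced nested reduced-rank regression (NRRR) for such models. The matrix has low rank, and its blocks also share a column space and a row space, so it is a product of four factors. Their main theorem says that the least squares criterion has a local minimizer that estimates all four factors at the rate $n^{-1/2}$.

Two approaches to results of this kind are common. The first, in the style of \citet{fan2001} and \citet{chen2012}, traps a local minimizer in a shrinking neighborhood of the truth. \citet{liu2020} take this route, and theirs is the only proof of the theorem that we know. They cover the parameter space with charts, expand the criterion in four perturbation matrices, apply a central limit theorem to the linear term, and bound the quadratic term from below block by block. The second approach treats the product before the factors. For Tucker-structured autoregression, \citet{wang2022} derived the limit law of the coefficient tensor from the theory of overparameterized models of \citet{shapiro1986}. They then recovered the factors by singular value decompositions, assuming distinct singular values.

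We also treat the product first, but need neither a limit law nor distinct singular values. Our two ingredients are known. One is the basic inequality of least squares, which \citet{bunea2011} used for reduced-rank prediction bounds and \citet{liu2020} used for their second theorem. The other is that nearby matrices of the same rank have nearby factors. \citet{nouiehed2018} and \citet{levin2022} studied this property in general, and \citet{billaud2017} gave related formulas with pseudoinverses. We prove the version we need in a few lines. The order in which we split the factors is borrowed from the initial estimator in Section 3.2 of \citet{liu2020}. Our contribution is to show that these two ingredients are enough for the whole theorem.

Section \ref{sec:model} sets up the model, Section \ref{sec:theory} states the results, and Section \ref{sec:disc} compares the two proofs. Appendix A contains the complete proof of consistency. Appendix B, on which that proof does not depend, shows that the rank condition is needed.

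\section{Nested Reduced-Rank Regression}\label{sec:model}

\subsection{Model Formulation}

Fix positive integers with $r_x\le p$, $r_y\le d$ and $r\le\min(J_xr_x,J_yr_y)$. For $\theta=(V,B,A,U)$, where
\[
V\in\mathbb R^{p\times r_x},\quad B\in\mathbb R^{J_xr_x\times r},\quad
A\in\mathbb R^{J_yr_y\times r},\quad U\in\mathbb R^{d\times r_y},
\]
put
\[
C(\theta)=(I_{J_x}\otimes V)\,BA\T\,(I_{J_y}\otimes U\T),
\]
and let $\Omega$ be the set of all such matrices. The model is
\[
Y=XC_0+E,\qquad C_0=C(\theta_0),\qquad \theta_0=(V_0,B_0,A_0,U_0),
\]
with $Y\in\mathbb R^{n\times J_yd}$ and $X\in\mathbb R^{n\times J_xp}$. As in \citet{liu2020}, $V_0$ and $U_0$ have orthonormal columns and the design is treated as given. Thus, if $X$ is random, assumptions on $E$ are conditional on $X$.

We write $\|\cdot\|$ for the Frobenius norm, $\col(M)$ for the column space of $M$, and $M^+$ for its Moore--Penrose inverse. A matrix has \emph{full rank} if it has full row rank or full column rank. If $F$ is a vertical stack of blocks $F_1,\dots,F_J$ of equal size, its \emph{unfolding} is $[F]=(F_1,\dots,F_J)$. Here $J=J_x$ on the predictor side and $J=J_y$ on the response side. Unfolding only rearranges entries, and
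\begin{equation}\label{eq:unfold}
F=(I_J\otimes V)B\quad\Longleftrightarrow\quad [F]=V[B].
\end{equation}

\subsection{Estimation}

The NRRR criterion is
\[
Q_n(\theta)=\|Y-XC(\theta)\|^2 .
\]
We call $\wh C\in\Omega$ a \emph{least squares fit} if it minimizes $\|Y-XC\|$ over $\Omega$. Every $\theta$ with $C(\theta)=\wh C$ is then a global minimizer of $Q_n$. We are therefore free to choose the factors after the fit has been found.

\section{Theoretical Analysis}\label{sec:theory}

In asymptotic statements, all dimensions other than $n$ are fixed. The first two assumptions are those of \citet{liu2020}.

\begin{assumption}\label{as:1}
The matrices $X\T X/n$ converge almost surely to a nonrandom positive definite limit $\Gamma$.
\end{assumption}

\begin{assumption}\label{as:2}
The rows of $E$ are i.i.d., with mean zero and positive definite covariance matrix $\Sigma$.
\end{assumption}

Those authors also assume, in the text before their theorem, that the ranks $(r,r_x,r_y)$ are known. We use only the following consequence.

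\begin{assumption}\label{as:3}
(a) $B_0$ and $A_0$ have rank $r$. (b) $[B_0]$ has full rank or $r_x=p$, and $[A_0]$ has full rank or $r_y=d$.
\end{assumption}

This holds whenever $(r,r_x,r_y)$ are the true ranks, that is, when none of them can be lowered. Part (a) says that $\rank(C_0)=r$, which is explicit in Appendix A of \citet{liu2020}. For (b), suppose $[B_0]$ had rank $s<r_x$. Then $[B_0]=T[B']$ for some $T$ with $s$ columns, and by \eqref{eq:unfold} we could lower $r_x$ by replacing $(V_0,B_0)$ with $(V_0T,B')$. The same applies to $[A_0]$.

\begin{theorem}[Consistency]\label{thm:1}
Under Assumptions \ref{as:1}--\ref{as:3}, with probability tending to one, $Q_n$ has a global minimizer $(\wh V,\wh B,\wh A,\wh U)$ with $\wh V\T\wh V=I_{r_x}$ and $\wh U\T\wh U=I_{r_y}$, which can be chosen so that
\[
\|\wh V-V_0\|+\|\wh B-B_0\|+\|\wh A-A_0\|+\|\wh U-U_0\|=O_p(n^{-1/2}).
\]
Moreover, every least squares fit has such a factorization, and the bound is uniform over the fits.
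\end{theorem}

A global minimizer is a local one, so this contains Theorem 1 of \citet{liu2020}, whether or not orthonormality is imposed in the minimization. The proof in Appendix A first bounds $\|\wh C-C_0\|$ without using the nested structure. It then splits $\wh C$ into two factors, and splits the unfolding of each into two more. Each split is a smooth function of the matrix being split, so the rate is preserved.

Given the local rank $r$, Assumption \ref{as:3}(b) excludes only parameters at which the original conclusion is false.

\begin{proposition}\label{prop:1}
Suppose Assumption \ref{as:3}(a) holds and Assumption \ref{as:3}(b) fails. Let $X\T X=nI$ for all large $n$, and let $E$ have independent $N(0,1)$ entries. Then Assumptions \ref{as:1} and \ref{as:2} hold, but no sequence of local minimizers of $Q_n$ converges in probability to $\theta_0$.
\end{proposition}

For completeness we record the prediction bound of \citet{liu2020}, which now rests on the same inequality as consistency. Its proof is the argument they adapted from \citet{bunea2011}, and we claim no novelty for it.

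\begin{theorem}\label{thm:2}
Let $E$ have independent $N(0,\sigma^2)$ entries, let $\tau>0$, and put $\nu=\rank(X)+J_yd$. With probability at least $1-\exp(-\tau^2\nu/2)$, every least squares fit satisfies
\[
\|X\wh C-XC_0\|^2\le 8(\sqrt2+\tau)^2\sigma^2r\nu .
\]
\end{theorem}

In the functional model, the $i$th row of $XC$ lists the coordinates of the curve $\int C(s,\cdot)x_i(s)\,ds$ in an orthonormal basis, where $C(s,t)$ is the regression surface built from $C$. The left side above therefore equals
\[
\sum_{i=1}^n\int\Big\|\int\{\wh C(s,t)-C_0(s,t)\}\,x_i(s)\,ds\Big\|^2dt .
\]
We read the functional bound in their Theorem 2 in this sense, with the integral over $s$ inside the norm.

\section{Discussion}\label{sec:disc}

Most of the original proof is spent on identifying the factors and on showing that $Q_n$ grows quadratically in the resulting coordinates. Both tasks disappear when one works with $C$, in which the criterion is exactly quadratic. The nonconvexity of $\Omega$ causes no trouble, because the fit is compared only with $C_0$.

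This also avoids a delicate point. The boundary estimate in \citet{liu2020} is proved where all four perturbations have the same norm $h$, which is only part of the boundary of a product of four balls. The ranks of $[B_0]$ and $[A_0]$ matter on the remaining part, for example where only $V$ is perturbed. This explains why Assumption \ref{as:3}(b) is not visible in their calculation.

The errors enter our proof of consistency only through the fact that their projection onto $\col(X)$ is $O_p(1)$. The proof therefore covers dependent or heteroscedastic errors with that property. Like the original theorem, ours does not say whether a particular algorithm finds the minimizer.

\section*{Appendix}
\subsection*{A: Proofs of Main Theoretical Results}

\subsubsection*{Factorization}

\begin{lemma}\label{lem:1}
Let $M_0=L_0R_0$, where $L_0\in\mathbb R^{m\times k}$ has rank $k$, and suppose that $R_0$ has full rank or $k=m$. There are smooth functions $L$ and $R$ of $M$, defined for all $M$ near $M_0$ and equal to $L_0$ and $R_0$ at $M_0$, such that $M=LR$ whenever $\rank(M)\le k$. If $L_0$ has orthonormal columns, $L$ can be chosen to have them too.
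\end{lemma}

\begin{proof}
Put
\[
L=L_0+(M-M_0)R_0^+,\qquad R=(L\T L)^{-1}L\T M .
\]
Near $M_0$ the matrix $L$ has rank $k$, so both functions are smooth, and they take the stated values at $M_0$. The product $LR$ is the projection of $M$ onto $\col(L)$, so it suffices to show that $\col(M)\subseteq\col(L)$. This is trivial if $k=m$. If $R_0$ has full column rank, it follows from $LR_0=M$. If $R_0$ has full row rank, then $L=MR_0^+$. In that case $\col(L)$ is a $k$-dimensional subspace of $\col(M)$, and equals it when $\rank(M)\le k$.

For the last claim, apply Gram--Schmidt to $L$ before forming $R$. This operation is smooth, preserves $\col(L)$, and fixes $L_0$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:1}}

\begin{proof}
Let $\lambda_n$ be the smallest eigenvalue of $X\T X$. By Assumption \ref{as:1}, $\lambda_n/n$ tends almost surely to a positive constant. We work on the event $\lambda_n>0$.

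\medskip\noindent
\emph{Step 1: a fit exists.} Take QR decompositions of $V$, $U$ and then $A$, absorbing the triangular factors. This represents any $C\in\Omega$ with $V$, $U$ and $A$ having orthonormal columns. These three matrices then range over a compact set. Also $\|C\|=\|B\|$, so $Q_n^{1/2}\ge\lambda_n^{1/2}\|B\|-\|Y\|$. Hence the continuous function $Q_n$ attains its minimum.

\medskip\noindent
\emph{Step 2: the rate of the fit.} Let $\wh C$ be any least squares fit, let $D=X(\wh C-C_0)$, and let $P$ be the orthogonal projection onto $\col(X)$. Since $C_0\in\Omega$, we have $\|E-D\|^2\le\|E\|^2$, that is,
\begin{equation}\label{eq:basic}
\|D\|^2\le2\langle E,D\rangle=2\langle PE,D\rangle .
\end{equation}
Thus $\|D\|\le2\|PE\|$. By Assumption \ref{as:2}, $\mathbb E(\|PE\|^2\mid X)=\tr(P)\tr(\Sigma)=J_xp\tr(\Sigma)$. Markov's inequality now gives
\begin{equation}\label{eq:rate}
\|\wh C-C_0\|\le2\lambda_n^{-1/2}\|PE\|=O_p(n^{-1/2}).
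\end{equation}

\medskip\noindent
\emph{Step 3: the factors.} Write $C_0=F_0G_0\T$, where $F_0=(I_{J_x}\otimes V_0)B_0$ and $G_0=(I_{J_y}\otimes U_0)A_0$ both have rank $r$. Let $C=C(V',B',A',U')$ be an element of $\Omega$ near $C_0$. Lemma \ref{lem:1} gives $C=FG\T$ with $F$ near $F_0$ and $G$ near $G_0$.

Since $G$ still has rank $r$, we have $\col(F)=\col(C)\subseteq\col(I_{J_x}\otimes V')$. By \eqref{eq:unfold}, $\rank[F]\le r_x$. In the same way, $\rank[G]\le r_y$. Now apply Lemma \ref{lem:1} at $[F_0]=V_0[B_0]$ and at $[G_0]=U_0[A_0]$, as Assumption \ref{as:3}(b) allows. This gives
\[
[F]=V[B],\qquad [G]=U[A],
\]
where $V$ and $U$ have orthonormal columns. By \eqref{eq:unfold} again, $C=C(V,B,A,U)$.

The map $C\mapsto(V,B,A,U)$ is a composition of smooth maps and sends $C_0$ to $\theta_0$. So there are constants $\delta,K>0$, depending only on $\theta_0$, such that
\[
\|V-V_0\|+\|B-B_0\|+\|A-A_0\|+\|U-U_0\|\le K\|C-C_0\|
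\]
for all $C\in\Omega$ with $\|C-C_0\|<\delta$. By \eqref{eq:rate}, with probability tending to one this applies to every fit $\wh C$. The resulting factors minimize $Q_n$ globally, and \eqref{eq:rate} gives their rate.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:2}}

\begin{proof}
Inequality \eqref{eq:basic} holds for any design. As $\rank(D)\le2r$, its right side is at most $2\sqrt{2r}\,\|PE\|_{\rm op}\|D\|$, where $\|\cdot\|_{\rm op}$ is the operator norm. Hence $\|D\|^2\le8r\|PE\|_{\rm op}^2$. Now $\|PE\|_{\rm op}$ has the law of $\sigma\|W\|_{\rm op}$, where $W$ is a standard Gaussian $a\times b$ matrix with $a=\rank(X)$ and $b=J_yd$. Theorem II.13 of \citet{davidson2001} states that
\[
\mathbb P\big(\|W\|_{\rm op}>\sqrt a+\sqrt b+t\big)\le e^{-t^2/2},\qquad t>0 .
\]
Take $t=\tau\sqrt\nu$ and use $\sqrt a+\sqrt b\le\sqrt{2\nu}$.
\end{proof}

\subsection*{B: Additional Results on the Rank Condition}

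\subsubsection*{Proof of Proposition \ref{prop:1}}

\begin{proof}
Up to an additive constant, $Q_n(\theta)/n=\|Z-C(\theta)\|^2$, where $Z=C_0+n^{-1/2}W$ and $W=n^{-1/2}X\T E$ is standard Gaussian. Transposing if necessary, we may assume that $r_x<p$ and $s=\rank[B_0]<\min(r_x,J_xr)$. Let $F_0$ and $G_0$ be as in Step 3. For $\theta$ near $\theta_0$, put
\[
G=(I_{J_y}\otimes U)A,\qquad H=G(G\T G)^{-1/2},\qquad N=[ZH].
\]
Near $\theta_0$, the matrices $[F_0]\T V$, $V\T$ and $[C_0H]=[F_0](I_{J_x}\otimes G_0\T H)$ have constant ranks $s$, $r_x$ and $s$. Their kernels are thus nonzero and vary continuously. So we can choose unit vectors $a,b,h$, continuous in $\theta$, with
\[
a\in\col(V),\qquad a\T[F_0]=0,\qquad V\T b=0,\qquad [C_0H]h=0 .
\]

For fixed $V,A,U$, the function $\|Z-C(\theta)\|^2$ is a strictly convex quadratic in $B$. Its minimizer is continuous in $V$, and its minimum is $\|Z\|^2-\|VV^+N\|^2$. Hence, if $\theta$ is a local minimizer, no small rotation of $V$ increases $\|VV^+N\|^2$. Rotate by the angles $\pm t$ in the plane of $a$ and $b$. The average of the two changes is $(\|b\T N\|^2-\|a\T N\|^2)\sin^2t$. Therefore $\|b\T N\|\le\|a\T N\|$, the usual second-order condition for principal components. It follows that
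\[
|b\T[WH]h|=\sqrt n\,|b\T Nh|\le\sqrt n\,\|a\T N\|=\|a\T[WH]\| .
\]

Let $a_0,b_0,h_0,H_0$ be the values at $\theta_0$. If local minimizers converged in probability to $\theta_0$, then continuity and $\|W\|=O_p(1)$ would give
\[
\mathbb P\big(|b_0\T[WH_0]h_0|\le\|a_0\T[WH_0]\|+1\big)\to1 .
\]
But $[WH_0]$ is standard Gaussian and $a_0\perp b_0$. So $b_0\T[WH_0]h_0$ is an $N(0,1)$ variable independent of $a_0\T[WH_0]$. The probability is therefore less than one and does not depend on $n$, a contradiction.
\end{proof}

\end{document}
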